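# The Memory Needed to Solve Constrained Markov Decision Processes by Lagrangian Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained Markov decision processes (CMDPs) model sequential decisions that must respect several budgets. Large CMDPs are usually solved by pricing the budgets and solving unconstrained problems. The result is a mixture of policies, so the controller needs memory, although a memoryless optimal policy exists. In this work, we determine how much of this memory can be removed. The algorithm is given a simulator and, for every Lagrangian multiplier, an optimal policy with its exact value functions. With $K$ constraints and a long effective horizon $H$, we show that finding a near-optimal policy with $T$ memory states takes $H^{\tilde\Theta(K/T)}$ samples. The lower bound covers every use of the memory, including mixing, time sharing and finite-state feedback. Consequently, polynomial sample complexity requires $\log_2K-O(\log\log K)$ bits of memory, and $\lceil\log_2(K+1)\rceil$ bits suffice. The main tool is a forecaster for hidden Markov sources that needs no mixing or identifiability assumption. With constant probability, its output is very close to one of $O(T\log 2T)$ vectors fixed by the source.

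## 1. Introduction

An operations manager often has to control one cost while keeping several others within budget. The CMDP is the standard model for such problems. When the state space is large, the usual approach attaches a price to each constraint and solves unconstrained Markov decision processes (MDPs) by simulation. The primal-dual algorithm of Chen, Dong and Wang (2021) is a typical example.

This approach does not return a single stationary policy. It returns a lottery over policies, drawn once and then remembered. Chen et al. point out that a stationary policy with the same costs can be read off from the occupation measure of the lottery. On a large state space, however, that measure is the very object the method was designed to avoid. One may instead use memory more economically, by alternating between policies, tracking a coarse multiplier, or training a small recurrent controller. In this paper, we ask how much any such device can save.

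We show that it can save almost nothing. Let $K$ be the number of constraints and $H$ the effective horizon. Suppose that every Lagrangian MDP has been solved exactly. A mixture of $K+1$ of the solutions is then optimal, and no samples are needed to find it. For a policy with $T$ memory states, the number of samples required is
$$H^{\tilde\Theta(K/T)}$$
when $H$ is large. Thus no sample-efficient method compresses the mixture by more than a polylogarithmic factor in the worst case.

The difficulty lies in handling arbitrary memory. Our hard MDP observes the controller and then responds in a way that can be countered only by solving a fixed point problem. This requires a very precise and repeatable measurement of the controller. Action frequencies provide one for a stationary policy. For a controller with memory they need not concentrate, since it can change its behavior on many time scales. We prove that a source with $T$ states can keep its forecasts ambiguous on at most $\log_2T$ well-separated scales.

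### 1.1. Literature review

Stationary policies suffice for finite discounted CMDPs, and so do mixtures of $K+1$ deterministic policies (Altman 1999, Feinberg and Rothblum 2012). Le et al. (2019), Miryoosefi et al. (2019) and Zahavy et al. (2021) compute mixtures from an unconstrained solver. Time sharing (Altman and Shwartz 1993) and state augmentation (Calvo-Fullana et al. 2024) use memory in other ways.

Last-iterate methods return one stationary policy. See Ding et al. (2023) and, for recent rates and a comparison of methods, Lu et al. (2026). They assume accurate action-value functions for all of their randomized iterates. Our lower bound shows that optimal Lagrangian policies, their value functions and a simulator cannot replace that assumption. Daskalakis et al. (2023) prove a related computational separation between stationary and nonstationary solutions of stochastic games.

Several of our tools have precedents.

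- Hiding a fixed point at the end of a path is due to Hirsch et al. (1989). Rubinstein (2016) made the construction robust to a constant fraction of the coordinates, and Gao et al. (2024) study Sperner's lemma with few colors.
- Hiding latent states among many observations is used by Krishnamurthy et al. (2016).
- Prediction of hidden Markov sources without mixing is studied by Sharan et al. (2018) and Han et al. (2024). We need the further property that the prediction lies near a short list, in the spirit of list replicability (Chase et al. 2023).
- Our upper bounds follow the policy with the best value at the current state (Barreto et al. 2017), trained forward in time as in Hussing et al. (2024). They also use a case of the barycenter theorems of Barba et al. (2014) and Dobbins (2015).

### 1.2. Organization of the paper and notations

Section 2 sets up the model. Section 3 gives two algorithms, and Section 4 states the main results. Section 5 constructs the hard instance. Section 6 applies the results to primal-dual methods, and Section 7 concludes. Proofs are in the appendix.

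We write $[n]=\{1,\dots,n\}$, $[x]^+=\max\{x,0\}$ and $\operatorname{clip}(x)=\min\{[x]^+,1\}$, coordinatewise for vectors. The norm $\|\cdot\|$ is the maximum norm, and $\log$ has base 2. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A tilde hides logarithmic factors, which in the exponent $\tilde\Theta(K/T)$ involve $T$ only.

## 2. Constrained Markov Decision Process

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, kernel $P$, initial law $\mu_0$ and discount factor $\gamma$. Put $H=1/(1-\gamma)$. The cost vector is $g=(c,d_1,\dots,d_K):\mathcal S\times\mathcal A\to[0,1]^{K+1}$. Define
$$V^\pi(s)=(1-\gamma)\,\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tg(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad J(\pi)=(C(\pi),D(\pi))=\mathbb E_{\mu_0}V^\pi(s_0).$$
The CMDP minimizes $C(\pi)$ subject to $D(\pi)\le q$. We assume it is feasible, with optimal value $C^*$. A policy is *$\epsilon$-optimal* if $C(\pi)\le C^*+\epsilon$ and $D_k(\pi)\le q_k+\epsilon$ for all $k$.

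The set $\mathcal J$ of all vectors $J(\pi)$ is the convex hull of those of the stationary deterministic policies (Altman 1999, Theorem 3.2). In particular, it is a polytope.

### 2.1. Policy Spaces

A *$T$-state controller* consists of an initial law on $[T]$ and a kernel $\sigma(a,i'\mid s,i)$. In state $s$ with memory $i$, it draws an action $a$ and a new memory $i'$. We place no restriction on the complexity of $\sigma$. Let $\Pi_T$ be the class of these controllers, so that $\Pi_1$ is the class of stationary policies.

Let $\mathcal M_T\subseteq\Pi_T$ consist of the controllers whose memory never changes. These are the mixtures of at most $T$ stationary policies.

### 2.2. Access to the CMDP

An algorithm knows $\mathcal S,\mathcal A,g,q,\gamma$ and has unlimited computing power. It learns about the dynamics in two ways.

**Assumption 1 (Simulator).** The algorithm may draw from $\mu_0$, or from $P(\cdot\mid s,a)$ for any chosen $(s,a)$. Each draw is one *sample*.

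**Assumption 2 (Lagrangian Oracle).** For every $\lambda\in\mathbb R_+^K$, the algorithm is given a stationary deterministic policy $\pi_\lambda$ that is optimal from every state for the cost $c+\lambda^\top d$. It is also given the function $V^{\pi_\lambda}$ and the vector $J(\pi_\lambda)$.

The oracle supplies state values, not action values. The returned controller is a fixed kernel and does not call the simulator while it runs.

## 3. The Recovery Algorithms

Both algorithms use value functions to decide which policy to follow. Given stationary policies $\pi_1,\dots,\pi_m$, a temperature $\tau>0$ and $\eta\in\mathbb R^{K+1}$, define the stationary policy
$$\sigma_\eta(a\mid s)=\sum_{i=1}^m\frac{\exp(-\eta^\top V^{\pi_i}(s)/\tau)}{\sum_{i'}\exp(-\eta^\top V^{\pi_{i'}}(s)/\tau)}\,\pi_i(a\mid s).\tag{1}$$

Call a face of $\mathcal J$ *efficient* if it is the set of minimizers of $(1,\lambda)^\top x$ for some $\lambda>0$. The first algorithm splits an optimal point among efficient faces of small dimension and searches over $\eta$ on each.

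**Algorithm 1 (Recovery with $T$ components).**

1. Choose an optimal cost vector $x^*$ on an efficient face.
2. Write $x^*$ as the average of at most $T$ points, each on an efficient face of dimension at most $\lceil2K/T\rceil$.
3. For each such point $x$, take oracle policies for at most $K+1$ vertices of its face whose hull contains $x$. Choose them to be optimal from every state for the multiplier of that face.
4. Let $\eta$ range over a net of the unit ball in the direction space of the face. Estimate $J(\sigma_\eta)$ by simulation and keep the policy closest to $x$.
5. Output the uniform mixture of the policies kept.

The second algorithm replaces any mixture by a policy whose only memory is a clock. It uses estimates $\hat V_i:\mathcal S\to[0,1]^{K+1}$ of $V^{\pi_i}$. Put $i_\eta(s)=\arg\min_i\eta^\top\hat V_i(s)$ and
$$t_0=\lceil H\ln(2/\epsilon)\rceil,\qquad\beta=\epsilon/(4H),\qquad n=\lceil2\beta^{-2}\ln(3(K+1)t_0)\rceil.$$

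**Algorithm 2 (Recovery with a clock).** At a time $t<t_0$, the output policy draws $\eta$ uniformly from a list $\eta_{t,1},\dots,\eta_{t,n}$ and follows the policy with index $i_t=i_\eta(s_t)$ for one step. From time $t_0$ on, it follows $\pi_1$. Let $i_{-1}$ be drawn from the mixing weights.

The lists are built for $t=0,\dots,t_0-1$ in order. Start from the uniform probability vector $\eta_{t,1}$ and repeat for $l=1,\dots,n$:

1. Simulate a fresh trajectory with the earlier lists to obtain $(s_t,i_{t-1})$.
2. Set $u_l=\hat V_i(s_t)-\hat V_{i_{t-1}}(s_t)$, where $i=i_{\eta_{t,l}}(s_t)$.
3. Let $\eta_{t,l+1}$ be the probability vector proportional to $\eta_{t,l}\exp(\beta u_l)$.

## 4. Sample Complexity Analysis

Our main result is the following lower bound.

**Theorem 1 (Lower Bound for Arbitrary Memory).** *There are absolute constants $\kappa_1,\kappa_2>0$ with the following property. Let $\psi=\log^3(2T)$, and suppose that $\psi T\le\kappa_1K$ and $H\ge K^{\kappa_2\log^3(2T)}$. Under Assumptions 1 and 2, consider any randomized algorithm that draws at most*
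$$H^{\kappa_1K/(\psi T)}$$
*samples and returns $\pi\in\Pi_T$. There is a strictly feasible CMDP with $K$ constraints, $K$ actions, effective horizon $H$ and $\log|\mathcal S|\le H$ on which, with probability at least $4/5$,*
$$\sum_k[D_k(\pi)-q_k]^+\ge0.03\qquad\text{and}\qquad\max_k\,(D_k(\pi)-q_k)\ge3/K.$$
*If the algorithm returns $\pi\in\mathcal M_T$, the statement holds with $\psi=1$.*

**Theorem 2 (Upper Bound).** *Under Assumptions 1 and 2, for any $T\ge1$ and $\epsilon\in(0,1)$, Algorithm 1 returns an $\epsilon$-optimal policy in $\mathcal M_T$ with probability at least $2/3$. It draws $(2KH/\epsilon)^{O(\lceil K/T\rceil)}$ samples.*

In the range of Theorem 1, and for $1/H\le\epsilon\le1/K$, the sample complexity for $\Pi_T$ therefore lies between
$$H^{\Omega(K/(T\log^32T))}\quad\text{and}\quad H^{O(K/T)}.$$
For $\mathcal M_T$ it is $H^{\Theta(K/T)}$. Updating the memory improves the exponent by at most a polylogarithmic factor.

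**Corollary 1 (Memory in Bits).** *Suppose an algorithm solves every CMDP with $K$ constraints to accuracy $1/K$, with probability $2/3$, from $(KH|\mathcal A|\log|\mathcal S|)^p$ samples, where $p\ge1$. If it returns controllers with at most $T$ states, then $T=\Omega(K/(p\log^3K))$. Conversely, $K+1$ states suffice without any samples.*

Indeed, on the instances of Theorem 1 such an algorithm draws at most $H^{4p}$ samples. The converse is Carathéodory's theorem on an efficient face, which has dimension at most $K$.

The next result shows that Theorem 1 needs some lower bound on the horizon. A controller that can count past $H$ escapes it.

**Theorem 3 (A Long Clock Suffices).** *Let $\bar\pi$ be a mixture of stationary policies $\pi_1,\dots,\pi_m$, and suppose $\|\hat V_i(s)-V^{\pi_i}(s)\|\le\Delta$ for all $i,s$. Under Assumption 1, Algorithm 2 draws $\tilde O(H^4/\epsilon^2)$ samples and returns a Markov policy $\pi\in\Pi_{t_0+1}$. With probability at least $2/3$, every coordinate of $J(\pi)-J(\bar\pi)$ is at most $\epsilon+2H\Delta$.*

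## 5. The Hard Instance

### 5.1. Two Lemmas

A *$T$-state source* is an initial law on $[T]$ with a kernel $\theta(a,i'\mid i)$ on $[K]\times[T]$. It generates hidden states $i_0,i_1,\dots$ and letters $a_0,a_1,\dots$. For $K\ge2$ and $0<\delta\le1/100$, put
$$R=2\lceil\log T\rceil+1,\qquad L=\lceil(KT/\delta)^{10R}\rceil,\qquad\ell=L^{R+1}.\tag{2}$$
For $r\in[R]$, define the forecast $f_{r,t}\in[0,1]^K$ by
$$[f_{r,t}]_k=\mathbb P\big(k\in\{a_t,\dots,a_{t+L^r-1}\}\mid a_0,\dots,a_{t-1}\big).$$

**Lemma 1 (Forecasts Near a Short List).** *There are functions $\hat f_1,\dots,\hat f_R$ from words to $[0,1]^K$, depending only on $K,T,\delta$, with the following property. Every $T$-state source determines a list of at most $RT$ vectors $v\in[0,1]^K$, each with $\|v\|\ge1/2$. If $r\in[R]$ and $t\in[\ell]$ are drawn uniformly and independently, then with probability at least $1/3$ some listed $v$ satisfies*
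$$\|f_{r,t}-v\|\le3\delta,\qquad\|\hat f_r(a_0,\dots,a_{t-1})-v\|\le4\delta.$$

The second lemma converts a measurement into a label. Given $\chi:[0,1]^K\to[K]$, call $y$ *$(j,\delta_0)$-plain* if $\chi$ takes at most $j$ values within distance $\delta_0$ of $y$, and each such value $k$ has $y_k\ge\delta_0$.

**Lemma 2 (A Hard Coloring).** *Let $200\le j\le K$ and $M\ge1$. There are a random map $\chi:[0,1]^K\to[K]$ and a number $\delta_0\in(0,0.16]$ with*
$$\log(1/\delta_0)=O\big(\log K\cdot\log(2K/j)+(\log M)/j\big)$$
*such that the following holds. For any algorithm making $M$ adaptive queries to $\chi$, with probability at least $0.9$ every query $y$ with $\|y\|=1$ is $(j,\delta_0)$-plain.*

### 5.2. The Model

The actions are $[K]$, the objective is $c\equiv0$, and $q_k=2/K$. There are $K$ absorbing states. In absorbing state $k$, the cost $d$ is the unit vector $e_k$. In any other state, action $a$ costs $d=e_a$.

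Each nonabsorbing state carries a *record*, which evolves as follows. Write $y(f)=\operatorname{clip}(4f-1)$.

1. The initial record contains uniform $r\in[R]$ and $t\in[\ell]$ and an empty word.
2. Each action is appended to the word. When the word $w$ reaches length $t$, the record is replaced by the *target* $k=\chi(y(\hat f_r(w)))$.
3. Thereafter, action $k$ leads to absorbing state $k$. Other actions leave the record unchanged.

The record is encrypted. Identify the set of records with a cyclic group $\mathbb Z_X$, and let $\omega:[B]\to\mathbb Z_X$ be a uniformly random function. The nonabsorbing states are the pairs $(\xi,z)\in[B]\times\mathbb Z_X$, and the record of $(\xi,z)$ is $z-\omega(\xi)$. A fresh uniform $\xi$ is drawn initially and at each transition. The instance is determined by $(\chi,\omega)$.

For any $\lambda$, always playing a fixed $k\in\arg\min_k\lambda_k$ is optimal from every state. Its value vector is $(0,e_k)$ at every nonabsorbing state. The oracle returns these policies, so its answers do not depend on $(\chi,\omega)$. Their uniform mixture has $D_k=1/K<q_k$, so the CMDP is strictly feasible.

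The lower bound arises because a controller with few states produces a short list of forecasts. By Lemma 2, these forecasts lead to few targets, whose budgets are then exceeded.

## 6. Application to Primal-Dual Methods

The algorithm of Chen et al. (2021) returns a mixture of its iterates. Theorem 3 converts this mixture into a Markov policy from estimates of their value functions, without estimating an occupation measure. In their weakly coupled setting the iterates are product policies and the costs are additive. The conversion can then be applied to each subproblem separately, and the errors add.

Chen et al. also expect that the rate $1/\sqrt T$ after $T$ iterations cannot be improved. Theorem 1 proves a version of this statement for the number of policies in the output.

**Corollary 2.** *Let $p\ge1$. For any algorithm that draws at most $H^p$ samples and returns $\pi\in\mathcal M_T$, there is a CMDP with $\|g\|_2\le1$ on which, with probability at least $4/5$,*
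$$\big\|[D(\pi)-q]^+\big\|_2=\Omega(1/\sqrt{pT}).$$
*Conversely, whenever $\|g\|_2\le1$, the oracle yields a policy in $\mathcal M_T$ whose cost vector is within Euclidean distance $1/\sqrt T$ of an optimal one.*

For the first claim, take $K=\lceil pT/\kappa_1\rceil$ in Theorem 1 and apply the Cauchy–Schwarz inequality. For the second, draw $T$ independent components from an optimal mixture. The expected squared error is at most $1/T$.

The horizon in this lower bound grows with $T$. The corollary therefore does not exclude faster rates whose constants depend on $H$.

## 7. Conclusion and Future Directions

We have determined, up to logarithmic factors in the exponent, the tradeoff between samples and controller memory when a CMDP is solved through its Lagrangian. For long horizons, the classical mixture of $K+1$ policies is nearly the smallest representation that can be found from polynomially many samples.

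Two directions remain open. First, one may be able to remove the factor $\log^3(2T)$ and to reduce the horizon in Theorem 1 from quasi-polynomial to polynomial in $K$. Second, the theorem does not cover controllers that are given action values or that call a simulator before each decision. It would be interesting to know how much memory these resources save.

## Appendix. Proof of Main Results

### A. Proof of Lemma 1

Let $\mathcal F_t=\sigma(a_0,\dots,a_{t-1})$, and let $\mathcal G_t$ also contain $i_0,\dots,i_t$. Let $F_{r,t}\in\{0,1\}^K$ be the indicator vector of $\{a_t,\dots,a_{t+L^r-1}\}$. Let $p_r(i)$ be the mean of $F_{r,0}$ when the source starts from $i$. By the Markov property,
$$p_r(i_t)=\mathbb E[F_{r,t}\mid\mathcal G_t],\qquad f_{r,t}=\mathbb E[p_r(i_t)\mid\mathcal F_t].$$
The list consists of the vectors $p_r(i)$ of norm at least $1/2$. We write $\bar{\mathbb E}$ and $\bar{\mathbb P}$ when $t$ is also uniform on $[\ell]$.

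**Step 1: letters recur.** Fix $r$. Call $t$ a *gap time* for $k$ if $a_{t-1}=k$ and $[F_{r,t}]_k=0$. Gap times for $k$ are more than $L^r$ apart. Hence $\bar{\mathbb E}(1-[f_{r,t}]_{a_{t-1}})\le K/L^r$, and
$$\bar{\mathbb P}(\|f_{r,t}\|<3/4)\le4K/L.\tag{3}$$

**Step 2: $p_r(i_t)$ varies slowly.** The sequence $[F_{r,t}]_k$ decreases only at gap times. It therefore changes at most $5\ell/L^r$ times for $t\in[2\ell]$. With $Y_t=[p_r(i_t)]_k$, we have
$$\mathbb E(Y_t-Y_{t-1})^2=\mathbb EY_t^2-\mathbb EY_{t-1}^2-2\,\mathbb E\big(Y_{t-1}[F_{r,t}-F_{r,t-1}]_k\big).$$
Summing over $t$ and $k$ gives
$$\sum_{t=1}^{2\ell}\mathbb E\|p_r(i_t)-p_r(i_{t-1})\|^2\le11K\ell/L^r.\tag{4}$$

Join $i$ and $i'$ when $\|p_r(i)-p_r(i')\|\le\delta/T$, and call the connected components *$r$-clusters*. On each of them $p_r$ has diameter at most $\delta$. For $0\le r\le R$, let $\mathcal P_r$ be the common refinement of the partitions into $r'$-clusters over all $r<r'\le R$. Thus $\mathcal P_R$ is trivial, and each cell of $\mathcal P_{r-1}$ lies in one $r$-cluster.

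By (4), the expected number of changes of $\mathcal P_r$-cell up to time $2\ell$ is at most $22K(T/\delta)^2\ell/L^{r+1}$. Each change lies in at most $L^r$ windows of length $L^r$, so
$$\bar{\mathbb P}(i_t\text{ and }i_{t+L^r}\text{ lie in different cells of }\mathcal P_r)\le22K(T/\delta)^2/L.\tag{5}$$

**Step 3: the slower scales add little information.** Fix $r\in[R]$. Let $\nu_t$ and $\nu_t^+$ be the conditional laws of the $\mathcal P_r$-cell of $i_t$ given $\mathcal F_t$ and $\mathcal F_{t+L^r}$, respectively. Then
$$\mathbb E\|\nu_t^+-\nu_t\|_2^2=\mathbb E\|\nu_t^+\|_2^2-\mathbb E\|\nu_t\|_2^2\le\mathbb E\|\nu_{t+L^r}\|_2^2-\mathbb E\|\nu_t\|_2^2+2\,\mathbb E\|\nu_t^+-\nu_{t+L^r}\|_1.$$
Average over $t$. The first difference on the right telescopes to at most $L^r/\ell\le1/L$. The last term is at most four times the probability in (5). Hence $e_{r,t}:=\mathbb E[\|\nu_t^+-\nu_t\|_2\mid\mathcal F_t]$ satisfies $\bar{\mathbb E}e_{r,t}^2\le89K(T/\delta)^2/L$, and
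$$\bar{\mathbb P}\Big(\max_re_{r,t}>(\delta/T)^{R+1}\Big)\le89RK(T/\delta)^{2R+4}/L.\tag{6}$$

Since $F_{r,t}$ is $\mathcal F_{t+L^r}$-measurable, every cell $w\in\mathcal P_r$ with $\nu_t(w)>0$ satisfies
$$\nu_t(w)\big(\mathbb E[p_r(i_t)\mid\mathcal F_t,\,i_t\in w]-f_{r,t}\big)=\mathbb E\big[F_{r,t}\,(\nu_t^+(w)-\nu_t(w))\mid\mathcal F_t\big].\tag{7}$$
The right side has norm at most $e_{r,t}$.

**Step 4: each ambiguous scale doubles the number of states.** Fix $t$ and a history outside the event in (6). Call $r\in[R]$ *ambiguous* if $\|f_{r,t}-p_r(i)\|>3\delta$ for all $i$. Call a cell of $\mathcal P_r$ *heavy* if it contains $i_t$ with conditional probability at least $(\delta/T)^{R-r}$.

Let $w\in\mathcal P_r$ be heavy, with $r\ge1$. By (7), the conditional mean of $p_r(i_t)$ on $w$ is within $\delta$ of $f_{r,t}$. The subcells of $w$ in $\mathcal P_{r-1}$ that are not heavy carry at most a fraction $\delta$ of its mass. Hence $w$ has a heavy subcell.

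If it has only one, the conditional mean is within $2\delta$ of $p_r(i)$ for any $i$ in that subcell, and $r$ is not ambiguous. So the number of heavy cells never decreases from $\mathcal P_r$ to $\mathcal P_{r-1}$, and it at least doubles when $r$ is ambiguous.

There is one heavy cell in $\mathcal P_R$, and there are at most $T$ in $\mathcal P_0$. Thus at most $\log T<R/2$ scales are ambiguous.

**Step 5: forecasting without knowing the source.** Let $G=(2\ell+2)KT$. Let $\mathbb Q$ be the uniform mixture of the laws of all $T$-state sources whose parameters are multiples of $1/G$. There are at most $(G+1)^{2KT^2}$ of them. Define $\hat f_r$ as the forecast under $\mathbb Q$.

Rounding up shows that one of these sources has every parameter at least $(2\ell+1)/(2\ell+2)$ times the true one. It gives each word of length $2\ell$ at least $1/e$ times its true probability. On such words, the Kullback–Leibler divergence of the true law from $\mathbb Q$ is therefore at most
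$$b_0=1+2KT^2\ln(G+1).$$
By the chain rule, the conditional divergence of the next $L^r$ letters has average at most $b_0L^r/\ell\le b_0/L$. Pinsker's inequality gives
$$\bar{\mathbb P}\big(\|\hat f_r(a_0,\dots,a_{t-1})-f_{r,t}\|>\delta\big)\le b_0/(2L\delta^2).\tag{8}$$

Put $A=KT/\delta\ge200$. By (2), the bounds (3), (6) and (8) are at most $4A^{-9}$, $89RA^{4-8R}$ and $2(R+2)A^{2-5R}$. Their sum is below $1/6$. With probability at least $1/2-1/6$, none of these events occurs and $r$ is not ambiguous. Some $p_r(i)$ is then within $3\delta$ of $f_{r,t}$ and within $4\delta$ of the estimate. Its norm is at least $3/4-3\delta\ge1/2$, so it is listed. ∎

### B. Proof of Lemma 2

We first construct a map that displaces many coordinates of every point an algorithm can find.

**Lemma 3.** *Let $n\ge100$, $M\ge1$ and $h=50^{-4}M^{-20/n}$. There is a random map $\Phi:[-1,1]^n\to[-\frac12,\frac12]^n$ such that, for any algorithm making $M$ queries, the following holds with probability at least $1-2^{-n}$. The map $\Phi$ is $(9/h)$-Lipschitz, and every query $x$ has at least $n/4$ coordinates with $|x_i-\Phi_i(x)|\ge h$.*

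*Proof.* Let $\rho(v)$ be the $\lceil n/4\rceil$-th largest of $|v_1|,\dots,|v_n|$. This function is 1-Lipschitz, and more than $3n/4$ coordinates satisfy $|v_i|\le\rho(v)$.

Draw $z_0,\dots,z_{4M+1}$ independently and uniformly from $[-\frac12,\frac12]^n$. Let $z(u)$ interpolate them linearly on $[0,4M+1]$, and extend it by constants outside this interval. With $u$ ranging over the interval, put
$$\operatorname{dist}(x)=\min_u\rho(x-z(u)),\qquad I(x)=\{u:\rho(x-z(u))\le4h\}.$$
If $\operatorname{dist}(x)>3h$, set $\Phi(x)=z_0$. Otherwise set
$$u(x)=\max_{u\in I(x)}\Big\{u-\tfrac2h\big[\rho(x-z(u))-3h\big]^+\Big\},\qquad\Phi(x)=(1-\alpha)z_0+\alpha\,z\big(u(x)-3+6\alpha'\big),$$
where $\alpha=\operatorname{clip}(3-\operatorname{dist}(x)/h)$ and $\alpha'=\operatorname{clip}(2-\operatorname{dist}(x)/h)$.

*Separation.* Suppose a random vector has independent coordinates with densities at most 2. The probability that at least $n/2$ of them lie in $[-9h,9h]$ is then at most $\zeta_0=(144h)^{n/2}$.

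Consider the combinations $\sum_lb_lz_l$ with at most five nonzero coefficients and $\frac12\le\|b\|\le1$. Let $\mathcal E$ be the event that each of them has fewer than $n/2$ coordinates in $[-8h,8h]$. A $(2h/5)$-net of the coefficients gives
$$\mathbb P(\mathcal E^c)\le(6M)^5(6/h)^5\zeta_0.$$

Assume $\mathcal E$. If $|u-u'|\ge1$, then $z(u)-z(u')$ is such a combination. Hence $I(x)$ has diameter less than 1. If $u^*$ attains $\operatorname{dist}(x)\le3h$, it follows that $u^*\le u(x)<u^*+1$.

*Lipschitz bound.* A maximizer in the definition of $u(x)$ has penalty less than 1, so its $\rho$-distance from $x$ is below $3.5h$. It belongs to $I(x')$ whenever $\|x'-x\|\le h/2$. Thus $u(\cdot)$ is locally $(2/h)$-Lipschitz on its domain. The functions $\alpha,\alpha'$ are $(1/h)$-Lipschitz, $z$ is 1-Lipschitz, and $\alpha=0$ when $\operatorname{dist}(x)\ge3h$. So $\Phi$ is locally, and hence globally, $(9/h)$-Lipschitz.

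*Displacement.* Suppose $I(x)\subseteq[0,4M]$. We show that $\rho(x-\Phi(x))\ge h$.

- If $\operatorname{dist}(x)\le h$, then $\Phi(x)=z(u')$ for some $u'\in[u^*+1,4M+1]$, and $u'\notin I(x)$.
- If $\operatorname{dist}(x)>h$ and $\Phi(x)$ lies on the path, the bound follows from the definition of $\operatorname{dist}$.
- Otherwise $2h<\operatorname{dist}(x)<3h$ and $u(x)>3$. Then $\Phi(x)$ involves at most three points $z_l$, all with $l<u^*-1$. The index nearest to $u^*$ has coefficient at least $1/2$ in $z(u^*)-\Phi(x)$. By $\mathcal E$, we get $\rho(x-\Phi(x))>4h$.

*Queries.* Consider a modified run in which the $t$-th query $x_t$ is answered with $u$ restricted to $[0,4t]$ in the definitions of $\operatorname{dist}$ and $I$. That answer uses only points $z_l$ with $l\le4t+3$. Hence $x_t$ is independent of $(z_l)_{l\ge4t}$.

An $h$-net of the path parameter shows that $I(x_t)$ meets $[4t,4M+1]$ with probability at most $(5M/h)\zeta_0$. If this happens for no $t$, the modified run equals the true run, and all queries have $I(x_t)\subseteq[0,4M]$.

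Since $h^{n/2-5}\le h^{n/4}=50^{-n}M^{-5}$, the total failure probability is at most
$$2\cdot36^5M^5h^{-5}\zeta_0\le2\cdot36^5(0.24)^n\le2^{-n}.\qquad∎$$

*Proof of Lemma 2.* We define colorings $\chi_n$ of $[0,1]^{2n}$ and radii $\delta_n$ recursively. If $2n\le j$, let $\chi_n(y)$ be the index of a largest coordinate and let $\delta_n=1/3$. Every $y$ of norm 1 is then $(j,\delta_n)$-plain.

Otherwise $n>100$. Put $n'=\lceil0.98n\rceil\le0.99n$, and take an independent map $\Phi$ from Lemma 3. One level of the recursion removes a fraction of the labels and renumbers the rest.

*Removing labels.* Put $x_i=y_{2i-1}-y_{2i}$ and $b=x-\Phi(x)$. Define
$$\tilde y_{2i-1}=\min\{2y_{2i-1},\operatorname{clip}(1+b_i/h)\},\qquad\tilde y_{2i}=\min\{2y_{2i},\operatorname{clip}(1-b_i/h)\}.$$
If $\|y\|=1$, then $\|\tilde y\|=1$. Indeed, suppose $y_{2i-1}=1$, the other case being symmetric. If $b_i\ge0$, then $\tilde y_{2i-1}=1$. If $b_i<0$, then $x_i<1/2$, so $y_{2i}>1/2$ and $\tilde y_{2i}=1$.

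When $x$ satisfies the conclusion of Lemma 3, at least $n/4$ coordinates of $\tilde y$ vanish. In that case $\sum_k\tilde y_k\le7n/4$.

*Renumbering.* Let $\Sigma_k=\tilde y_1+\dots+\tilde y_k$. For $v\in[2n']$, put
$$\Gamma_v(y)=\operatorname{clip}\Big(20\max_k\min\{0.9v-\Sigma_{k-1},\ \Sigma_k-0.9v\}\Big),$$
and let $\iota(y,v)$ be the smallest maximizing $k$. Every interval of length 1 in $[0,7n/4]$ contains a point $0.9v$, with $v\in[2n']$, at distance at least $0.05$ from both ends. So in the situation above, $\|\Gamma(y)\|=1$. Define
$$\chi_n(y)=\iota\big(y,\chi_{n'}(\Gamma(y))\big),\qquad\delta_n=\delta_{n'}h^2/(1000n).$$

*Plainness is inherited.* Suppose $\Phi$ is $(9/h)$-Lipschitz and $\Gamma(y)$ is $(j,\delta_{n'})$-plain. Each $\Sigma_k$ is $(40n/h^2)$-Lipschitz in $y$. If $\|y'-y\|\le\delta_n$, each $\Sigma_k$ moves by at most $\delta_{n'}/25$, and $\Gamma$ moves by at most $\delta_{n'}$.

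Hence $v=\chi_{n'}(\Gamma(y'))$ takes at most $j$ values, each with $\Gamma_v(y)\ge\delta_{n'}$. For $k=\iota(y,v)$, the point $0.9v$ lies at depth at least $\delta_{n'}/20$ in $[\Sigma_{k-1},\Sigma_k]$. It remains interior to this interval at $y'$, so $\chi_n(y')=k$. Also $2y_k\ge\tilde y_k\ge\delta_{n'}/10$, so $y_k\ge\delta_n$. Thus $y$ is $(j,\delta_n)$-plain.

*Conclusion.* Start from $n=\lceil K/2\rceil$. If $K$ is odd, append a zero coordinate and replace the color $K+1$ by 1. That color does not occur near a plain point.

An evaluation of $\chi$ makes one query at each level. Conditioning on the other levels, Lemma 3 applies to each level separately. Its conclusion therefore holds at all levels with probability at least $1-\sum_{n>100}2^{-n}\ge0.9$. On that event, induction shows that all queries of norm 1 are plain.

There are $O(\log(2K/j))$ levels, and their dimensions satisfy $\sum1/n\le200/j$. Each level adds $O(\log K)+40(\log M)/n$ to $\log(1/\delta_0)$. Finally, decreasing $\delta_0$ to at most $0.16$ preserves plainness. ∎

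### C. Proof of Theorem 1

We treat both claims together. View the output as a mixture of $m$ controllers with $T_0$ states each. Here $(m,T_0)=(1,T)$ for $\Pi_T$, and $(m,T_0)=(T,1)$ for $\mathcal M_T$.

**Parameters.** Let $N=\lfloor H^{\kappa_1K/(\psi T)}\rfloor$ and $R=2\lceil\log T_0\rceil+1$, so that $R^3=O(\psi)$. Put $j=\lfloor K/(100RT)\rfloor$, which is at least 200 if $\kappa_1$ is small. Apply Lemma 2 with $M=N+K$. Apply Lemma 1 with $T_0$ states and $\delta=\delta_0/16$. Then
$$\log\ell=O\Big(R^2\log K\log2T+\frac{R^2\log N}{j}\Big)=O(\kappa_2^{-1}+\kappa_1)\log H.$$
Choose $\kappa_1$ small and $\kappa_2$ large, so that $\ell\le\sqrt H$ and $H\ge400$. Use the model of Section 5.2 with
$$\zeta=\frac1{100\ell KT_0},\qquad B=\big\lceil4N/\zeta+2\zeta^{-2}\ln(20XKT^2)\big\rceil.$$
Since $\log X=O(\ell\log K)$ and $\log B=O(K\log H)$, we have $\log|\mathcal S|\le H$ when $\kappa_2$ is large.

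**The controller behaves like a source.** For an output controller $\sigma$ and a record $x$, define
$$\theta_x(a,i'\mid i)=\frac1B\sum_\xi\sigma\big(a,i'\mid(\xi,x+\omega(\xi)),i\big),\qquad\theta(a,i'\mid i)=\frac1{BX}\sum_{\xi,z}\sigma\big(a,i'\mid(\xi,z),i\big).$$
Because $\xi$ is fresh at each step, $\theta_x$ is the law of the controller's move when the record is $x$.

The samples involve at most $2N$ values of $\xi$. Condition on $\chi$, the algorithm's random bits, its transcript, and $\omega$ at these values. The output is then fixed, and the remaining $\omega(\xi)$ are independent and uniform.

The values of $\xi$ already seen contribute at most $2N/B\le\zeta/2$ to an entry of $\theta_x-\theta$. By Hoeffding's inequality, the others contribute more than $\zeta/2$ with probability at most $2e^{-B\zeta^2/2}$. There are at most $XKT^2$ entries in all. So with probability at least $0.9$,
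$$|\theta_x(a,i'\mid i)-\theta(a,i'\mid i)|\le\zeta\quad\text{for all entries and all }m\text{ controllers}.\tag{9}$$
On this event, replacing each $\theta_x$ by $\theta$ changes the law of the first $2\ell$ steps by at most $\ell KT_0\zeta=0.01$ in total variation.

**The lists lead to few targets.** Consider the following query algorithm for $\chi$. It draws $\omega$ and simulates the learning algorithm, using at most one query per sample. It computes the $m$ sources $\theta$ from the output and forms their lists. It then queries $y(v)$ for each listed $v$.

It makes at most $N+RT\le M$ queries. Each $y(v)$ has norm 1, because $\|v\|\ge1/2$. By Lemma 2, all these points are plain with probability at least $0.9$.

Assume this event and (9). Let $U$ be the set of colors taken within distance $\delta_0$ of the points $y(v)$. Then $|U|\le RTj\le K/100$.

**These targets exceed their budgets.** Let one of the sources $\theta$ generate the actions. With probability at least $1/3$, the event of Lemma 1 holds for some listed $v$. Then $\|y(\hat f_r)-y(v)\|\le16\delta=\delta_0$, so the target $k$ lies in $U$ and $y_k(v)>0$. This gives $v_k>1/4$, and hence
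$$[f_{r,t}]_k\ge1/4-3\delta\ge1/5.$$
The event of Lemma 1 is determined by $r$, $t$ and the first $t$ actions. Given it, the target is therefore played within the next $L^r$ steps with probability at least $1/5$.

Under the actual controller, the process is thus absorbed in $U$ by time $2\ell$ with probability at least $1/15-0.01$. Since $\gamma^{2\ell}\ge1-2\ell/H\ge0.9$, each component of the output has $\sum_{k\in U}D_k\ge0.05$. The same holds for their mixture. Consequently
$$\sum_{k\in U}(D_k-q_k)\ge0.05-2|U|/K\ge0.03,$$
and some term of this sum is at least $3/K$.

This holds with probability at least $0.8$ over the instance and the run. It therefore holds with that probability for some fixed instance. ∎

### D. Proof of Theorem 2

We use two auxiliary lemmas. The first is known (Barba et al. 2014, Dobbins 2015), and we include its short proof.

**Lemma 4.** *Every point $x$ of an $n$-dimensional polytope $F$ is the midpoint of two points on faces of dimension at most $\lceil n/2\rceil$.*

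*Proof.* Let $E(v)$ be the direction space of the smallest face of $F$ containing $v$. In the polytope $F\cap(2x-F)$, the corresponding space is $E(v)\cap E(2x-v)$. On its vertices and edges we therefore have
$$\dim E(v)+\dim E(2x-v)\le n+1.$$
This connected graph is covered by the closed sets $\{\dim E(v)\le\lceil n/2\rceil\}$ and $\{\dim E(2x-v)\le\lceil n/2\rceil\}$. Reflection in $x$ exchanges them, so both are nonempty. Hence they intersect. ∎

**Lemma 5.** *Let $x$ be a convex combination of $J(\pi_1),\dots,J(\pi_m)$. The policies (1) satisfy*
$$\eta^\top(J(\sigma_\eta)-x)\le H\tau\ln m,\qquad\|J(\sigma_\eta)-J(\sigma_{\eta'})\|_2\le(K+1)H\|\eta-\eta'\|_2/\tau.$$

*Proof.* Let $W=\min_i\eta^\top V^{\pi_i}$, and let $\mathcal T^\pi$ be the Bellman operator of $\pi$ for the cost $(1-\gamma)\eta^\top g$. Monotonicity gives $\mathcal T^{\pi_i}W\le\eta^\top V^{\pi_i}$. The average of the right sides with the weights in (1) is at most $W+\tau\ln m$. Thus $\mathcal T^{\sigma_\eta}W\le W+\tau\ln m$, and iteration gives $\eta^\top V^{\sigma_\eta}\le W+H\tau\ln m$. The first claim follows from $\mathbb E_{\mu_0}W\le\eta^\top x$.

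For the second, the weights in (1) change by at most $\sqrt{K+1}\,\|\eta-\eta'\|_2/\tau$ in the 1-norm. Coupling the trajectories shows that each coordinate of $J$ changes by at most $H$ times this amount. ∎

*Proof of Theorem 2.* Choose an optimal $x^*\in\mathcal J$ that is minimal in the coordinatewise order. Every such minimal point of a polytope minimizes a linear functional with strictly positive coefficients (Isermann 1974). So $x^*$ lies on an efficient face, of dimension at most $K$.

Small perturbations of the multiplier show that subfaces of an efficient face are efficient. They also show that each vertex of an efficient face with multiplier $\lambda$ equals $J(\pi_{\lambda'})$ for $\lambda'$ arbitrarily close to $\lambda$. There are finitely many deterministic policies, so $\pi_{\lambda'}$ is optimal for $\lambda$ from every state once $\lambda'$ is close enough. Thus the oracle determines the efficient faces and supplies the policies in step 3.

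Applying Lemma 4 for $\lfloor\log T\rfloor$ rounds gives the decomposition in step 2.

Fix a point $x$ of this decomposition. Let $F$ be its face, with multiplier $\lambda$ and direction space $E$. The policy $\sigma_\eta$ uses only actions that are optimal for $\lambda$. Hence $J(\sigma_\eta)\in F$, and $Z(\eta):=J(\sigma_\eta)-x$ lies in $E$.

Set $\tau=\epsilon/(4H\ln(K+2))$. Either $Z$ vanishes somewhere on the Euclidean unit ball of $E$, or Brouwer's theorem gives a fixed point of $\eta\mapsto Z(\eta)/\|Z(\eta)\|_2$. At a fixed point, Lemma 5 yields
$$\|Z(\eta)\|_2=\eta^\top Z(\eta)\le\epsilon/4.$$

A net of mesh $\epsilon\tau/(4(K+1)H)$ therefore contains a point with $\|Z\|\le\epsilon/2$. The nets for all faces have $N_0=(2KH/\epsilon)^{O(\lceil K/T\rceil)}$ points in total.

For each point, simulate $O(\epsilon^{-2}\log(2KN_0))$ trajectories of length $O(H\log(2/\epsilon))$. By Hoeffding's inequality, with probability at least $2/3$ all coordinates of all cost vectors are estimated within $\epsilon/4$. Each policy kept is then within $\epsilon$ of its point $x$, and their mixture is within $\epsilon$ of $x^*$. ∎

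### E. Proof of Theorem 3

Let $\pi^{(t)}$ follow the output policy before time $t$, and follow $\pi_{i_{t-1}}$ from then on. Then $\pi^{(0)}=\bar\pi$, and
$$J(\pi^{(t+1)})-J(\pi^{(t)})=\gamma^t\,\mathbb E\big[V^{\pi_{i_t}}(s_t)-V^{\pi_{i_{t-1}}}(s_t)\big].\tag{10}$$

Fix $t$ and the earlier lists. By construction, $\eta_{t,l}^\top u_l\le0$ and $\|u_l\|\le1$. Hoeffding's lemma gives
$$\ln\sum_k\exp\Big(\beta\sum_l[u_l]_k\Big)\le\ln(K+1)+n\beta^2/2.$$
Hence every coordinate of $n^{-1}\sum_lu_l$ is at most $\beta$.

The output policy draws uniformly from the list. So the average of the conditional means of the $u_l$ equals $\mathbb E[\hat V_{i_t}(s_t)-\hat V_{i_{t-1}}(s_t)]$ under that policy. By the Azuma–Hoeffding inequality, a given coordinate of this vector exceeds $2\beta$ with probability at most $e^{-n\beta^2/2}\le1/(3(K+1)t_0)$.

With probability at least $2/3$, every coordinate of (10) is thus at most $\gamma^t(2\beta+2\Delta)$ for all $t<t_0$. These bounds sum to at most $\epsilon/2+2H\Delta$. Finally, the output agrees with $\pi^{(t_0)}$ before time $t_0$, so their costs differ by at most $\gamma^{t_0}\le\epsilon/2$. The number of samples is at most $nt_0^2=\tilde O(H^4/\epsilon^2)$. ∎
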